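# A SHORT PROOF OF HARDNESS FOR POMDPS WITH PARTIAL ONLINE STATE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a partially observable Markov decision process (POMDP) with partial online state information (OSI), the agent may inspect $\tilde d$ of the $d$ coordinates of the latent state before each action. The main theorem of Shi, Liang and Shroff states that, whenever $\tilde d<d$, finding an $\epsilon$-optimal policy can take $\Omega(A^H/\epsilon^2)$ episodes, where $A$ is the number of actions and $H$ is the horizon. We give a short, self-contained proof for all $A,H\ge2$ and all $1\le\tilde d<d$. A parity bit hides a combination lock, and the product of the likelihood ratios of all candidate passwords does not depend on the agent's actions. Apart from arithmetic, the proof uses only $\ln t\le t-1$ and Markov's inequality.

## 1 INTRODUCTION

POMDPs describe reinforcement learning problems in which the agent must act without seeing the state. Learning them can require exponentially many episodes (Krishnamurthy et al., 2016). Polynomially many suffice if the observations are sufficiently revealing (Jin et al., 2020; Liu et al., 2022), or if the states are disclosed after each episode (Lee et al., 2023).

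Shi et al. (2023) introduced an intermediate model, **partial OSI**, in which the agent chooses some coordinates of the state to inspect at each step. Their Theorem 1 says that this does not remove the exponential cost. Their argument builds tables of states that are meant to look alike and reduces the problem to a bandit with one arm per action sequence. It then applies Pinsker's inequality, the chain rule for KL divergence with expected pull counts, and Jensen's inequality. Appendix A discusses this and other earlier work. We ask:

**Can the full lower bound be proved directly, with one construction and without the bandit machinery?**

**Our Contributions:** We give such a proof.

**First,** and mainly, we replace the bandit lower bound by a short computation (Lemma 2). We multiply the likelihood ratios *before* taking any expectation, and the agent's adaptive choices disappear from the product. No pull counts, chain rule, Pinsker's inequality or Jensen's inequality are needed.

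**Second,** one formula defines the states for every pair $(d,\tilde d)$, and one sign flip shows that the queries are useless (Lemma 1).

**Third,** the same proof gives the exponent $H$ with an absolute constant, although only $A^{H-1}$ action sequences affect the state. It uses a known deterministic reward that depends only on the queried coordinates, and it covers randomized, history-dependent output policies.

## 2 PROBLEM FORMULATION

We recall the model of Shi et al. (2023, Sec. 2.2) and the learning goal.

### 2.1 The Episodic Model with Partial OSI

There is a finite state space, an action set $\mathcal A$ of size $A$, a horizon $H$, an initial distribution, and unknown transition kernels $\mathbb P_1,\dots,\mathbb P_{H-1}$. Each state $s$ is represented by a vector $(\phi_1(s),\dots,\phi_d(s))$ of *sub-states*. Step $h$ of an episode runs as follows.

1. The agent queries a set $I$ of $\tilde d$ indices.
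2. She sees $\phi_I(s_h)=(\phi_i(s_h))_{i\in I}$.
3. She takes an action $a_h$ and earns $r_h(\phi_I(s_h),a_h)\in[0,1]$, where the function $r_h$ is known.
4. If $h<H$, the next state is drawn from $\mathbb P_h(\cdot\mid s_h,a_h)$.

### 2.2 Performance Metric

A policy $\pi$ chooses queries and actions from the observed history, possibly at random. Its value $V^\pi$ is its expected total reward in one episode. It is *$\epsilon$-optimal* if $V^\pi\ge V^*-\epsilon$, where $V^*=\sup_\pi V^\pi$.

An algorithm interacts for $K$ episodes, adaptively and possibly at random, and then outputs a policy $\hat\pi$. An algorithm that stops earlier can be padded with episodes that it ignores.

## 3 HARDNESS WITHOUT FULL OSI: A DIRECT LOWER BOUND

**Theorem 1. (Intractability under partial OSI)** *Let $A,H\ge2$, $1\le\tilde d<d$ and $n\ge1$ be integers. Let $0<\epsilon\le1/30$; if $H\ge4$, any $0<\epsilon\le1/\sqrt8$ is allowed. There is a finite family of POMDPs with partial OSI, each with $n2^{\tilde d+1}$ states, with the following property. Every algorithm that uses*

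$$K\le10^{-5}\,\frac{nA^{H-1}}{\epsilon^2}$$

*episodes fails, on some member of the family, to output an $\epsilon$-optimal policy with probability at least $1/3$. In particular, taking $n=A$ shows that $\Omega(A^H/\epsilon^2)$ episodes are necessary.*

The case $n=A$ is Theorem 1 of Shi et al. (2023). The number of states does not depend on $H$, $d$ or $\epsilon$. We have not optimized the constant.

**Remark 1.** *The revised version of that paper states the bound as $\Omega(A^{H-1}/\epsilon^2)$. This is our case $n=1$, in which the sub-states are binary. The revision also lets the agent select which queried sub-state pays the reward. That choice has no effect in our instances, because all sub-states agree at the only rewarded step.*

### 3.1 Key Proof Ideas for Theorem 1

The complete proof is in Appendix B. It has three ideas.

**Idea I (Store one bit as a parity):** The state records whether the actions so far match a secret password. This bit is the parity of $\tilde d+1$ otherwise random signs, which are redrawn at each step. Every query misses a sign, so it says nothing about the parity.

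**Idea II (Put the reward coin in the last state):** At step $H$, all coordinates display the same coin toss, which is slightly biased exactly when the password was entered. A visible label selects one of $n$ independent passwords, which supplies the factor $n$.

**Idea III (Multiply the likelihood ratios):** An episode with coin $y=\pm1$ multiplies the likelihood ratio of the tried password by $1+\delta y$, where $\delta$ is the bias. It leaves the other ratios unchanged. The product of all the ratios is therefore multiplied by $1+\delta y$, whichever password was tried.

## 4 DISCUSSION AND CONCLUSION

Hardness under partial OSI follows from two facts: a parity cannot be read from a proper subset of its signs, and each episode tests only one password. Our instances have exponentially many states in $\tilde d$, which the theorem permits because $H$ is arbitrary. We do not address how few states suffice when $\tilde d$ grows with $H$.

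## A MORE RELATED WORK

**The construction.** Its ingredients are known. The hidden combination lock with a biased final coin is from Krishnamurthy et al. (2016). Jin et al. (2020) conceal a lock by redrawing the state within a good or a bad pair, and they reveal the outcome in the last observation. Parallel copies of a hard bandit appear, for example, in Dann & Brunskill (2015). Hiding a bit in a parity is folklore XOR secret sharing.

The four-state and eight-state tables of Shi et al. (2023) are, after relabeling, the parity encodings on two and three signs. Their table for general $d$, in Eqs. (8)–(9), is different, and we could not reuse it. For $d\ge3$, its second coordinate equals $x_{d+2}$ with probability $2/d$ in one group and $1/d$ in the other, so a query is informative. The revised version describes two indistinguishable modes for every $\tilde d<d$ and again reduces to best-arm identification. Our comparison with that version rests on its theorem and proof sketch, not its appendix, and we claim no priority for the parity encoding.

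**The statistical step.** Comparing each instance with one that has fair coins, and then applying Pinsker's inequality and the chain rule, is the method of Auer et al. (2002); see also Slivkins (2019, Ch. 2). Recent lock arguments, such as that of Zhuo et al. (2026), invoke the resulting bandit bound. We keep the fair-coin comparison and replace the remaining steps.

The quantity $\mathbb E_0f(L_w)$ below is a KL divergence, and Eq. (3) does the job of the chain rule for all arms at once. Eq. (4) is a tangent-line bound of the kind behind variational formulas for divergences (Nguyen et al., 2010). Lemma 2 can thus be viewed as an elementary Fano-type inequality for random variables, in the sense of Gerchinovitz et al. (2020). The proof uses no result from these papers.

## B PROOF OF THEOREM 1

Let $m=\tilde d+1$, so that $m\le d$. Let $W=\mathcal A^{H-1}$ be the set of *words*, and let $M=|W|=A^{H-1}$. Fix a bias $\delta\in(2\epsilon,1)$, to be chosen in Appendix B.4.

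### B.1 Constructing the States, Transitions and Rewards

**States.** A state is a pair $(x,z)$, with a *label* $x\in\{1,\dots,n\}$ and signs $z\in\{\pm1\}^m$. Its sub-states are

$$\phi_i(x,z)=(x,\;z_{\min(i,m)}),\qquad i=1,\dots,d.$$

Thus every query reveals the label and misses at least one sign. Call $z$ *even* if $z_1\cdots z_m=1$, and *odd* otherwise.

**Transitions.** There is one instance for each list of passwords $\theta=(\theta_1,\dots,\theta_n)\in W^n$. An episode starts with a uniform label $x$, which then stays fixed, and an independent uniform even $z$. Call a step $h<H$ *correct* if the current $z$ is even and $a_h$ is the $h$-th letter of $\theta_x$.

- After a step $h<H-1$, the new $z$ is a uniform even vector if the step was correct, and a uniform odd vector otherwise.
- After step $H-1$, the new $z$ is $(y,\dots,y)$. The *coin* $y\in\{\pm1\}$ has mean $\delta$ if the step was correct, and mean $0$ otherwise.

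**Rewards.** The reward is $0$ before step $H$. At step $H$, it is $1$ if the first queried sub-state has sign $+1$, and $0$ otherwise. The total reward is therefore $(1+y)/2$.

### B.2 What the Agent Observes

**Lemma 1.** *Given the label and the agent's past, the answer to a query at a step $h<H$ is distributed as if $z$ were uniform on $\{\pm1\}^m$. Given everything she sees before step $H$, the coin has mean $\delta$ if $(a_1,\dots,a_{H-1})=\theta_x$, and mean $0$ otherwise.*

*Proof.* By induction, at a step $h<H$ the vector $z$ is a fresh uniform even vector if $(a_1,\dots,a_{h-1})$ is a prefix of $\theta_x$, and a fresh uniform odd vector otherwise. This gives the claim about the coin.

Flipping a sign that the query misses is a bijection between even and odd vectors, and it preserves the answer. So the answer has the same law under both parities, and hence under their equal mixture, which is uniform on $\{\pm1\}^m$. □

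For a policy $\pi$, let $\pi(w\mid x)$ be the probability that its first $H-1$ actions form the word $w$ when the label is $x$. By Lemma 1, this distribution on $W$ does not depend on $\theta$, and

$$V^\pi=\frac12+\frac\delta2\,q_\theta(\pi),\qquad\text{where}\quad q_\theta(\pi)=\frac1n\sum_{x=1}^n\pi(\theta_x\mid x).$$

The policy that reads $x$ and plays $\theta_x$ has $q_\theta=1$. Therefore

$$\pi\text{ is }\epsilon\text{-optimal}\iff q_\theta(\pi)\ge1-2\epsilon/\delta.\tag{1}$$

### B.3 Bounding the Chance of Finding a Password

Fix an algorithm, a label $x$, and the passwords of all other labels. Let $\mathbb E_w$ denote expectation when $\theta_x=w$.

**Lemma 2.** *The output $\hat\pi$ after $K$ episodes satisfies*

$$\sum_{w\in W}\mathbb E_w\big[\hat\pi(w\mid x)\big]\le\frac76+\frac{2K}{n}\cdot\frac{\delta^2}{1-\delta^2}.$$

*Proof.* Let $x_k$, $w_k$ and $y_k$ be the label, word and coin of episode $k$. The *record* consists of the algorithm's random seed and all its queries, answers and actions. It determines $\hat\pi$. Let $\mathbb E_0$ refer to the same experiment with the coin always fair on label $x$.

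By Lemma 1, passing from $\mathbb E_0$ to $\mathbb E_w$ changes only one kind of conditional probability in the record. When $(x_k,w_k)=(x,w)$, the probability of $y_k$ changes from $1/2$ to $(1+\delta y_k)/2$. So the likelihood ratio of the record is

$$L_w=\prod_{k:\;x_k=x,\;w_k=w}(1+\delta y_k)>0,\qquad\text{and}\qquad\prod_{w\in W}L_w=\prod_{k:\;x_k=x}(1+\delta y_k).\tag{2}$$

Let $f(t)=t-1-\ln t$, which is nonnegative for $t>0$. Under $\mathbb E_0$, each episode has label $x$ with probability $1/n$, and its coin is then fair. Since $\mathbb E_0L_w=1$, Eq. (2) gives

$$\sum_w\mathbb E_0f(L_w)=-\mathbb E_0\ln\prod_wL_w=\frac{K}{2n}\ln\frac1{1-\delta^2}\le\frac K{2n}\cdot\frac{\delta^2}{1-\delta^2}.\tag{3}$$

The inequality $f(3t/4)\ge0$ rearranges to

$$t\le4\ln\tfrac43+4f(t)\le\tfrac76+4f(t).\tag{4}$$

The weights $\hat\pi(w\mid x)$ lie in $[0,1]$ and sum to $1$. Hence

$$\sum_w\mathbb E_w\big[\hat\pi(w\mid x)\big]=\mathbb E_0\sum_w\hat\pi(w\mid x)L_w\le\frac76+4\sum_w\mathbb E_0f(L_w),$$

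and Eq. (3) finishes the proof. □

### B.4 Lower-bounding the Sample Complexity

Draw $\theta$ uniformly from $W^n$. Dividing Lemma 2 by $M$ and averaging over the other passwords and over $x$ bounds $\mathbb E\,q_\theta(\hat\pi)$. By Eq. (1) and Markov's inequality,

$$\Pr[\hat\pi\text{ is }\epsilon\text{-optimal}]\le\frac1{1-2\epsilon/\delta}\left(\frac7{6M}+\frac{2K}{nM}\cdot\frac{\delta^2}{1-\delta^2}\right).\tag{5}$$

Both choices of $\delta$ below satisfy $\delta^2/(1-\delta^2)\le800\epsilon^2$. Since $K\le10^{-5}nM/\epsilon^2$, the second term in the parentheses is then at most $0.016$.

- If $\epsilon\le1/30$, take $\delta=20\epsilon\le2/3$. Since $M\ge2$, the right side of Eq. (5) is at most $\frac{10}9\left(\frac7{12}+0.016\right)<\frac23$.
- If $H\ge4$ and $\epsilon\le1/\sqrt8$, take $\delta=2.8\epsilon$, so that $\delta^2\le0.98$. Since $M\ge8$, the right side is at most $\frac72\left(\frac7{48}+0.016\right)<\frac23$.

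The failure probability thus exceeds $1/3$ on average over $\theta$, and therefore for at least one $\theta$. This proves Theorem 1. □
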